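# Stable Means in Graph Spaces: Sharp Bounds and the Align-Symmetrize-Average Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fréchet mean of unlabeled graphs can be non-unique and can jump when the data are perturbed. We determine how far any other notion of mean can repair this, for graphs with $N\ge 10$ nodes and real vector attributes under the graph edit kernel metric. We construct a mean that is unique and $O(N^2)$-Lipschitz on all distributions with finite first moment. For every distribution with finite variation $V$, it satisfies a Central Limit Theorem and can be estimated from $n$ graphs with mean squared error $O(N^4V/n)$. Both orders are optimal in the worst case. In particular, among all notions of mean that assign a graph to its own point mass, and all estimators, the best distribution-free error bound has order $\min(1,N^4/n)\,V$. The upper bounds rest on a sharp geometric result: all permutations that move a graph by at most $t$ can be made automorphisms simultaneously by a change of size $O(N^2t)$. We do not claim that the new mean can be computed efficiently.

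## 1 Introduction

The arithmetic mean owes its place in statistics to four properties:

- **(S1)** It is unique, and it moves no further than the data move on average.
- **(S2)** It minimizes the sum of squared distances to the data.
- **(S3)** For a population with total variance $V$, the mean of $n$ observations has mean squared error $V/n$.
- **(S4)** It satisfies the Central Limit Theorem whenever $V$ is finite.

For graphs without a node correspondence, it is customary to take (S2) as the definition. The result is the Fréchet mean. Jain [13] studied it in graph edit kernel spaces. He established existence and consistency, gave sufficient conditions for uniqueness, and named the Central Limit Theorem as one of the next steps towards a statistical theory of graphs.

Conditions of this kind cannot be dropped, because the Fréchet function can have several minimizers. It is natural to ask whether the definition is at fault. Is there another mean of graphs for which (S1)–(S4) hold for *all* data, up to constant factors? If so, how must these factors depend on the number $N$ of nodes?

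We answer both questions for graphs with $N\ge10$ nodes and attributes in $\mathbb R^d$. The results belong to three areas:

1. *Construction.* We introduce the Align-Symmetrize-Average (ASA) mean. It satisfies (S1) up to a factor $O(N^2)$, (S2) and (S3) up to a factor $O(N^4)$, and (S4) without further assumptions. It equals the Fréchet mean when the graphs are sufficiently asymmetric relative to their spread.

2. *Optimality.* Every continuous mean that ignores the order of the sample misses (S2) by a factor of order $N^4$ on some sample, even for two graphs. The orders in (S1) and (S3) are optimal too. A distribution-free error bound that is a small fraction of $V$ therefore requires a sample size of order $N^4$, whichever mean is chosen.

3. *Geometry.* We bound the cost of turning all near-automorphisms of a graph into automorphisms at once. An elementary argument gives the factor $N^3$. We prove the sharp factor $N^2$, which is what makes the upper and lower bounds meet.

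Section 2 fixes notation. Section 3 constructs the ASA mean and states the results, and Section 4 concludes. The Appendix contains the proofs.

### 1.1 Related Work

**Theory.** Means of graphs were introduced by Jiang, Münger, and Bunke [14]. After [13], Kolaczyk et al. [15] proved uniqueness and a Central Limit Theorem for the Fréchet mean under a condition on the support. Calissano, Feragen, and Vantini [3] showed that graph space has no upper curvature bound. Hence the theory of nonpositively curved spaces, in which the Fréchet mean is $1$-Lipschitz [18], does not apply. Mixon, Needham, and Willey [17] proved generic uniqueness of sample means in quotients by finite groups, and showed that pairwise aligned data can be averaged directly. On manifolds, Fréchet means can converge slowly [8] and are hard to estimate near distributions with several means [12]. These results concern the Fréchet mean itself. Abstract barycenter maps are studied in metric geometry [16], but we know of no earlier determination of the best possible constants on graph space.

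**Topology and geometry.** The fact that a circle has no continuous order-invariant mean goes back to Aumann [1] and Eckmann [7], and underlies Chichilnisky's theorem in social choice [4]. Dym, Lawrence, and Siegel [6] use topological obstructions to rule out continuous canonical forms. Graph space is contractible, so the obstruction here is quantitative: we apply the classical winding argument to a short loop that can only be contracted far away from itself. Collapsing near-symmetries at a given scale appears in Almgren's theory of multiple-valued functions [5] and in Eriksson-Bique's work on quotients [9]. Theorem 3.1 can be read as a lower bound on a Kazhdan constant. Bacher and de la Harpe [2] computed such constants for particular generating sets, whereas we need one bound for all permutation groups and all generating sets.

**Algorithms.** The Majorize-Minimize-Mean Algorithm [13] alternates between aligning and averaging. The ASA mean is one such pass with a symmetrization step inserted. Another approach embeds graphs in a vector space, averages there, and maps the result back [10]. Corollary 3.5 determines the best stability that this approach can have.

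## 2 Graph Edit Kernel Spaces

This section recalls the setting of [13].

**Matrix representations.** Fix $N$ and $d\ge1$. Let $\mathcal X$ be the Euclidean space of $N\times N$ matrices $\mathbf X=(\mathbf x_{uv})$ with entries in $\mathbb R^d$ and norm $\|\mathbf X\|^2=\sum_{u,v}\|\mathbf x_{uv}\|^2$. For undirected graphs, let $\mathcal X$ consist of the symmetric matrices instead. All results hold in both cases.

A permutation $g$ of the nodes acts isometrically by $(g\mathbf X)_{gu,gv}=\mathbf x_{uv}$. A *graph* $X$ is an orbit of this action, and each $\mathbf X\in X$ is a *representation*. The set $\mathcal G$ of graphs carries the graph edit kernel metric
$$\delta(X,Y)=\min_g\|g\mathbf X-\mathbf Y\|.$$
Two representations are *optimally aligned* if $\|\mathbf X-\mathbf Y\|=\delta(X,Y)$. The *degree of asymmetry* of $X$ is $\chi(X)=\min_{g\ne\mathrm{id}}\|g\mathbf X-\mathbf X\|$.

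**Fréchet functions.** For a sample $X_1,\dots,X_n$ and a distribution $Q$ on $\mathcal G$, put
$$F_n(Z)=\sum_{i=1}^n\delta^2(X_i,Z),\qquad F(Z)=\int\delta^2(X,Z)\,dQ(X).$$
Their minimizers are the *Fréchet means*. Their minimum values are the *variations* $V_n$ and $V_Q$. We write $Q_n$ for the empirical distribution of the sample. The Wasserstein distance $W_1(Q,Q')$ is the infimum of $\mathbb E\,\delta(X,Y)$ over all couplings of $Q$ and $Q'$.

**Constants.** The letters $c$ and $C$ denote positive absolute constants that may change from line to line. They do not depend on $N$, $n$, or $d$. We write $a\asymp b$ if $cb\le a\le Cb$.

## 3 Stable Means of Graphs

We first study near-automorphisms, then use them to construct a mean, and finally show that its guarantees are optimal.

### 3.1 Near-Automorphisms

Aligning and averaging is unstable when a graph has two almost equally good alignments with a nearby reference graph. Such alignments differ by a permutation that moves the graph only a little. We remove the ambiguity by making all these permutations automorphisms.

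For $\mathbf X\in\mathcal X$ and $t\ge0$, let $H_t(\mathbf X)$ be the group *generated* by all permutations $g$ with $\|g\mathbf X-\mathbf X\|\le t$. Let $P_t^{\mathbf X}$ denote averaging over this group. It is the orthogonal projection onto the matrices fixed by $H_t(\mathbf X)$.

**Theorem 3.1.** *For every $\mathbf X\in\mathcal X$ and $t\ge0$, each entry of $P_t^{\mathbf X}\mathbf X-\mathbf X$ has norm at most $CNt$. Consequently,*
$$\|P_t^{\mathbf X}\mathbf X-\mathbf X\|\le CN^2t.$$

*Proof:* Section A.1. ∎

An orbit of node pairs can have order $N^2$ elements, and one generator can change an entry by $t$. Chaining these changes gives only $N^2t$ per entry. The theorem saves a factor $N$, however many generators there are. The example in Section A.5 shows that the order $N^2$ is attained.

### 3.2 The Align-Symmetrize-Average Mean

The groups $H_t(\mathbf X)$ change abruptly with $t$ and $\mathbf X$, so we average over the threshold. Fix a smooth probability density $\varphi$ supported in $[10,11]$. The *symmetrization* of $\mathbf X$ at scale $r\ge0$ is
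$$\Phi(\mathbf X,r)=\int P_{rt}^{\mathbf X}\mathbf X\;\varphi(t)\,dt .$$

Let $Q$ have finite first moment. Each graph is symmetrized at the scale of its mean distance to the population,
$$r_Q(X)=\int\delta(X,Y)\,dQ(Y).$$
The function $r_Q$ is continuous and coercive, so it attains its minimum $r_*$. We call $Z$ a *reference graph* if $r_Q(Z)\le2r_*$.

Choose a reference graph $Z$ and a representation $\mathbf Z$. For each graph $X$, choose $\mathbf X\in X$ optimally aligned with $\mathbf Z$, breaking ties measurably. The *ASA mean* $\beta(Q)$ is the graph represented by
$$\mathbf B=\int\Phi\big(\mathbf X,r_Q(X)\big)\,dQ(X).\tag{1}$$

For a sample, the average of $r_{Q_n}(X_i)$ is at most $2r_*$ by the triangle inequality. Hence some sample graph is a reference graph, and (1) takes the following form.

> **Algorithm 1: Align-Symmetrize-Average**
>
> *Input:* graphs $X_1,\dots,X_n$.
>
> 1. Compute $r_i=\frac1n\sum_j\delta(X_i,X_j)$. Let $\mathbf Z$ represent a sample graph with the least $r_i$.
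> 2. *Align:* choose $\mathbf X_i\in X_i$ optimally aligned with $\mathbf Z$.
> 3. *Symmetrize:* put $\mathbf Y_i=\Phi(\mathbf X_i,r_i)$.
> 4. *Average:* return $\frac1n\sum_i\mathbf Y_i$.

### 3.3 Uniqueness and Stability

**Theorem 3.2.** *Let $Q$ and $Q'$ have finite first moments.*

1. *The graph $\beta(Q)$ does not depend on the reference graph or on the chosen representations. If $Q$ is the point mass at $X$, then $\beta(Q)=X$.*
2. *We have $\delta\big(\beta(Q),\beta(Q')\big)\le CN^2\,W_1(Q,Q')$.*
3. *If $V_Q<\infty$ and $\chi(X)>11\,r_Q(X)$ for $Q$-almost all $X$, then $\beta(Q)$ is the unique Fréchet mean of $Q$.*

*Proof:* Section A.3. ∎

### 3.4 Consistency and the Central Limit Theorem

The next result needs no assumption on the support or on a density, and the Fréchet mean need not be unique.

**Theorem 3.3.** *Let $X_1,X_2,\dots$ be drawn independently from a distribution $Q$ with $V_Q<\infty$.*

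1. *For every $n\ge1$,*
$$\mathbb E\,\delta^2\big(\beta(Q_n),\beta(Q)\big)\le CN^4\,\frac{V_Q}{n}.$$
2. *There are a representation $\mathbf B$ of $\beta(Q)$ and representations $\mathbf B_n$ of $\beta(Q_n)$, optimally aligned with $\mathbf B$, such that $\sqrt n\,(\mathbf B_n-\mathbf B)$ converges in distribution to a centered, possibly degenerate, normal distribution on $\mathcal X$.*

*Proof:* Section A.4. ∎

### 3.5 Optimality

We now compare the ASA mean with all other means. A *mean rule* for $n$ graphs is any map $m:\mathcal G^n\to\mathcal G$ with $m(X,\dots,X)=X$. It is *order-invariant* if permuting its arguments does not change its value. Its *Lipschitz constant* is the least $\Lambda$ such that
$$\delta\big(m(X_1,\dots,X_n),m(Y_1,\dots,Y_n)\big)\le\Lambda\max_i\delta(X_i,Y_i)$$
for all samples. Its *approximation ratio* is the least $K$ such that $F_n(m(X_1,\dots,X_n))\le KV_n$ for all samples.

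**Theorem 3.4.** *Let $N\ge10$ and $n\ge2$.*

1. *Over all order-invariant mean rules, $\inf\Lambda\asymp N^2$.*
2. *Over all continuous order-invariant mean rules, $\inf K\asymp N^4$.*
3. *Over all continuous mean rules, $\inf K\asymp\min(n,N^4)$.*

*The ASA mean attains the orders in the first two statements.*

*Proof:* Section A.6. ∎

The case $n=2$ concerns midpoints. Any two graphs have a midpoint [13]. Yet a continuous rule that treats both graphs alike must sometimes return a graph whose distance from them is at least of order $N^2$ times their distance from each other.

The theorem also measures the cost of passing from graphs to vectors and back.

**Corollary 3.5.** *Let $N\ge10$. Consider maps $\iota$ from $\mathcal G$ into a normed space and maps $\pi$ from the convex hull of $\iota(\mathcal G)$ to $\mathcal G$ with $\pi\circ\iota=\mathrm{id}$. The infimum of $\operatorname{Lip}(\iota)\operatorname{Lip}(\pi)$ over all such spaces and maps has order $N^2$.*

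*Proof:* The rule $\pi\big((\iota(X)+\iota(Y))/2\big)$ is order-invariant, so Theorem 3.4 gives the lower bound. For the upper bound, use the finitely supported signed measures of total mass zero with the Kantorovich–Rubinstein norm. Let $\iota(X)$ be the point mass at $X$ minus the point mass at the zero graph. This map is an isometry. The convex hull of its image is a translate of the finitely supported distributions with the metric $W_1$. Take $\pi$ to be $\beta$ on this translate and apply Theorem 3.2. ∎

Our last result assumes no continuity. A *mean functional* is any map $\mu$ that assigns a graph to each distribution of finite variation, and assigns $X$ to the point mass at $X$. An *estimator* is a measurable map $T:\mathcal G^n\to\mathcal G$. Let $\varepsilon^*(n,N)$ be the infimum of all $\varepsilon$ for which some mean functional and some estimator satisfy
$$\mathbb E_Q\,\delta^2\big(T(X_1,\dots,X_n),\mu(Q)\big)\le\varepsilon\,V_Q\qquad\text{for all }Q\text{ with }V_Q<\infty.\tag{2}$$
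Thus the statistician may choose both the target and the method. In a Euclidean space of any dimension, $\varepsilon=1/n$ is achievable.

**Theorem 3.6.** *For all $N\ge10$ and $n\ge1$,*
$$\varepsilon^*(n,N)\asymp\min\Big(1,\frac{N^4}{n}\Big).$$

*Proof:* Section A.7. ∎

## 4 Conclusion

Graph edit kernel spaces admit a unique Lipschitz mean with the parametric rate and a Central Limit Theorem for every distribution of finite variation. Compared with Euclidean space, the worst-case loss is a factor of order $N^2$ in distance, and no other notion of mean avoids it.

Two questions remain. Algorithm 1 requires graph matchings and the groups $H_t$, and we do not know whether a polynomial-time rule can have the same guarantees. Also, the lower bounds use specially weighted graphs, so restricted classes of graphs may admit smaller constants.

## A Proofs

### A.1 Proof of Theorem 3.1

We use the discrete maximal inequality of Hardy and Littlewood [11]: every nonnegative sequence $(\epsilon_j)_{j\ge1}$ satisfies
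$$\sum_{i\ge0}(\epsilon_i^*)^2\le4\sum_{j\ge1}\epsilon_j^2,\qquad\text{where }\ \epsilon^*_i=\sup_{\tau\ge1}\frac{\epsilon_{i+1}+\dots+\epsilon_{i+\tau}}{\tau}.\tag{3}$$

The case $t=0$ is trivial, so by scaling assume $t=1$. The set $S=\{s:\|s\mathbf X-\mathbf X\|\le1\}$ is closed under inverses and generates $H=H_1(\mathbf X)$. Fix an ordered pair $\xi_0$ of nodes and let $\Omega$ be its $H$-orbit. Define $f(\xi)=\|\mathbf x_\xi-\mathbf x_{\xi_0}\|$ on $\Omega$. Then
$$\sum_{\xi\in\Omega}\big(f(s\xi)-f(\xi)\big)^2\le1\qquad(s\in S).\tag{4}$$
The entry of $P_1^{\mathbf X}\mathbf X$ at $\xi_0$ is the average of $\mathbf x_\xi$ over $\Omega$. It therefore suffices to show that $\max f\le CN$.

Let $\mathcal R$ and $\mathcal C$ be the sets of first and second coordinates of pairs in $\Omega$. We call their elements *rows* and *columns*. Each of the two sets is an $H$-orbit. A column $v$ has a *list* of values $f(u,v)$, $(u,v)\in\Omega$. All lists have the same length, which is at most $N$. Let $\rho(v,v')$ be the least Euclidean distance between orderings of the two lists. This is a pseudometric on $\mathcal C$. Put
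$$\epsilon(s,v)^2=\sum_{u:(u,v)\in\Omega}\big(f(su,sv)-f(u,v)\big)^2 .$$
By definition and by (4),
$$\rho(v,sv)\le\epsilon(s,v),\qquad\sum_{v\in\mathcal C}\epsilon(s,v)^2\le1.\tag{5}$$

Steps 1–3 bound $\max f$ by a sum that is large only if many entries have few neighbors. Step 4 bounds this sum by transporting the entries along a tour of the rows.

**Step 1: The part of the line occupied by a list.** For a list $y=(y_i)$ and $x\in\mathbb R$, define
$$p_y(x)=\sum_ie^{-|x-y_i|},\qquad\sigma_y=\min(1,p_y),\qquad\kappa_i(y)=p_y(y_i)\ge1,\qquad a(y)^2=\sum_i\kappa_i(y)^{-2}.$$
If $\|y-y'\|\le h$, then
$$p_{y'}\le e^hp_y,\qquad a(y')\le e^{2h}a(y),\qquad\int|\sigma_y-\sigma_{y'}|\le2he^{2h}a(y).\tag{6}$$
The first two bounds hold because each entry moves by at most $h$.

For the third, note that $p_y(x)\ge\kappa_i(y)e^{-|x-y_i|}$. Hence $p_y(x)\le1$ forces $|x-y_i|\ge\log\kappa_i(y)$, and so
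$$\int_{\{p_y\le1\}}e^{-|x-y_i|}\,dx\le\frac2{\kappa_i(y)}.$$
Move from $y$ to $y'$ along a straight segment in unit time. The derivative of $\sigma$ vanishes where $p>1$. At an intermediate list $\tilde y$, its $L^1$ norm is therefore at most
$$\sum_i\frac{2|y_i'-y_i|}{\kappa_i(\tilde y)}\le2h\,a(\tilde y)\le2he^{2h}a(y).$$
Integrating over time proves (6).

For the list of a column $v$ we write $p_v$, $\sigma_v$, $a(v)$, and $\kappa(u,v)=p_v(f(u,v))$.

**Step 2: Covering the range of $f$.** Let $\mathcal Z\subseteq\mathcal C$ be a maximal set with pairwise distances at least $2$. Every column is within distance $2$ of $\mathcal Z$. Since $S$ connects $\mathcal C$ by steps of length at most $1$, joining points of $\mathcal Z$ at distance at most $5$ gives a connected graph. Choose a spanning tree with root $z_0$, and let $z^-$ denote the parent of $z$.

By (4), $S$ connects $\Omega$ by steps that change $f$ by at most $1$. Thus each $x\in[0,\max f]$ is within distance $3$ of an entry in the list of some $z\in\mathcal Z$. It follows that
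$$e^{-3}\le\max_{z\in\mathcal Z}\sigma_z(x)\le\sigma_{z_0}(x)+\sum_{z\ne z_0}|\sigma_z(x)-\sigma_{z^-}(x)|.$$
Integrate, using $\int\sigma_{z_0}\le2N$ and (6), to obtain
$$\max f\le CN+C\sum_{z\in\mathcal Z}a(z).\tag{7}$$

**Step 3: Spreading the sum over the columns.** Fix $z\in\mathcal Z$. Order the columns as $v_1=z,v_2,\dots$ by increasing distance from $z$. Put $\lambda_i=\min(1,\rho(z,v_i))$, with $\lambda_i=1$ for $i>|\mathcal C|$. Whenever $\lambda_i<1$, define
$$r(v_i)=\lambda_{2i}-\lambda_i,\qquad b(v_i)=2i.$$
The open unit balls around the points of $\mathcal Z$ are disjoint, so no column receives two definitions. For all remaining columns put $r(v)=0$ and $b(v)=1$.

A column at distance less than $r(v_i)$ from $v_i$ has distance less than $\lambda_{2i}$ from $z$. Hence, for every $v$,
$$\#\{v':\rho(v,v')<r(v)\}\le b(v).\tag{8}$$
The weights $\omega(v)=r(v)/b(v)$ satisfy
$$\sum_{v:\rho(z,v)<1}\omega(v)=\sum_{i\ge1}\frac{\lambda_{2i}-\lambda_i}{2i}=\sum_{j\ge1}(\lambda_{j+1}-\lambda_j)\sum_{j/2<i\le j}\frac1{2i}\ge\frac14 .$$
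By (6) and the Cauchy–Schwarz inequality,
$$\sum_{z\in\mathcal Z}a(z)\le4e^2\sum_{v\in\mathcal C}\omega(v)a(v)\le4e^2\sqrt{N\Sigma},\qquad\text{where }\ \Sigma=\sum_{(u,v)\in\Omega}\frac{\omega(v)^2}{\kappa(u,v)^2}.\tag{9}$$

**Step 4: Proof that $\Sigma\le CN$.** If there is only one row, then $\Sigma\le|\Omega|\le N$. Otherwise choose a spanning tree of the connected graph on $\mathcal R$ with edges $\{u,su\}$, $s\in S$. There is a closed walk of length $\ell=2(|\mathcal R|-1)$ that traverses each tree edge twice. Run through this walk two times. We obtain rows $u_0,\dots,u_{2\ell}$ and elements $s_j\in S$ with $u_j=s_ju_{j-1}$. Any $q\le\ell$ consecutive steps use at least $q/2$ distinct tree edges, so they visit at least $q/2+1$ distinct rows.

Each pair $(u_0,v_0)\in\Omega$ starts a *trajectory* $(u_j,v_j)$, where $v_j=s_jv_{j-1}$. Along it, put $\epsilon_j=\epsilon(s_j,v_{j-1})$ for $1\le j\le2\ell$ and $\epsilon_j=0$ afterwards. In step $j$, the column moves by at most $\epsilon_j$ in $\rho$, and the value of $f$ changes by at most $\epsilon_j$.

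At time $j$, the trajectories occupy each pair of $\Omega$ in row $u_j$ exactly once. By (5), the sum of $\epsilon_j^2$ over all trajectories is at most $1$ for each $j$. Therefore (3) gives
$$\sum_{\text{trajectories}}\ \sum_{i<\ell}(\epsilon_i^*)^2\le8\ell\le16N.\tag{10}$$

Every pair $(u,v)\in\Omega$ occurs on some trajectory at some time $i<\ell$. Fix one such occurrence and suppose $r(v)>0$. As long as $\epsilon_{i+1}+\dots+\epsilon_j<r(v)$, the trajectory stays in
$$U=\{(u',v')\in\Omega:\ \rho(v,v')<r(v),\ |f(u',v')-f(u,v)|\le1\}.$$
Since $r(v)\le1$, inequality (6) shows that a column $v'$ contributes at most $e\,p_{v'}(f(u,v))\le e^2\kappa(u,v)$ pairs to $U$. With (8), we get $|U|\le e^2b(v)\kappa(u,v)$. There are two cases.

- The partial sums first reach $r(v)$ after $\tau\le\ell$ steps. The preceding $\tau-1$ steps visit at least $\tau/2$ rows, so $\tau\le2|U|$. Then
$$\frac{\omega(v)}{\kappa(u,v)}\le\frac{2e^2r(v)}{\tau}\le2e^2\epsilon_i^*.$$
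- They stay below $r(v)$ for $\ell$ steps. Then the trajectory visits every row inside $U$, and $\omega(v)/\kappa(u,v)\le e^2/|\mathcal R|$.

Square these bounds and sum them. By (10) and $|\Omega|\le|\mathcal R|N$, we have $\Sigma\le64e^4N+e^4N$. Now (7) and (9) give $\max f\le CN$. ∎

### A.2 Properties of the Symmetrization

**Lemma A.1.** *For all $\mathbf X,\mathbf Y\in\mathcal X$ and $r,r'\ge0$, the following hold.*

1. *$\Phi(g\mathbf X,r)=g\Phi(\mathbf X,r)$. If $\|g\mathbf X-\mathbf X\|\le10r$, then $\Phi(g\mathbf X,r)=\Phi(\mathbf X,r)$.*
2. *$\|\Phi(\mathbf X,r)-\mathbf X\|\le CN^2r$.*
3. *$\Phi$ is smooth in $r>0$, with $\|\partial_r\Phi\|\le CN^2$ and $\|\partial_r^2\Phi\|\le CN^2/r$.*
4. *$\|\Phi(\mathbf X,r)-\Phi(\mathbf Y,r')\|\le CN^2\big(\|\mathbf X-\mathbf Y\|+|r-r'|\big)$.*

*Proof:* Equivariance follows from $H_t(g\mathbf X)=gH_t(\mathbf X)g^{-1}$. If $\|g\mathbf X-\mathbf X\|\le10r$, then $g$ fixes $P_t^{\mathbf X}\mathbf X$ for every $t\ge10r$. This proves the first assertion. The second follows from Theorem 3.1. For the third, write
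$$\Phi(\mathbf X,r)-\mathbf X=\int\big(P_t^{\mathbf X}\mathbf X-\mathbf X\big)\frac{\varphi(t/r)}r\,dt.$$
The $j$-th derivative of $\varphi(t/r)/r$ in $r$ is supported in $10r\le t\le11r$ and is bounded by $Cr^{-1-j}$ for $j=1,2$. Differentiate under the integral and apply Theorem 3.1.

For the last assertion, it now suffices to treat $r=r'$. Put $h=2\|\mathbf X-\mathbf Y\|$. If $h\ge r$, use the second assertion. Suppose $h<r$ and $t\in[10r,11r]$. The displacements $\|g\mathbf X-\mathbf X\|$ and $\|g\mathbf Y-\mathbf Y\|$ differ by at most $h$, so
$$H_{t-h}(\mathbf X)\subseteq H_t(\mathbf Y)\subseteq H_{t+h}(\mathbf X).$$
The operator $E_t=P^{\mathbf X}_{t-h}-P^{\mathbf X}_{t+h}$ is an orthogonal projection. Each of $P_t^{\mathbf X}$ and $P_t^{\mathbf Y}$ equals $P_{t+h}^{\mathbf X}$ plus an orthogonal projection onto a subspace of the range of $E_t$. Thus $D_t=P_t^{\mathbf X}-P_t^{\mathbf Y}$ satisfies $D_t=E_tD_tE_t$ and has operator norm at most $1$.

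For any matrix $\mathbf U$, the function $\theta(t)=\|\mathbf U-P_t^{\mathbf X}\mathbf U\|^2$ is nondecreasing, and $\|E_t\mathbf U\|^2=\theta(t+h)-\theta(t-h)$. Hence
$$\int_{10r}^{11r}\|E_t\mathbf U\|^2\,dt\le2h\,\|\mathbf U-P_{12r}^{\mathbf X}\mathbf U\|^2 .$$
Apply this to $\mathbf X$ and to an arbitrary $\mathbf U$ of norm $1$. By Cauchy–Schwarz and Theorem 3.1,
$$\Big|\int\langle\mathbf U,D_t\mathbf X\rangle\frac{\varphi(t/r)}r\,dt\Big|\le\frac Cr\int_{10r}^{11r}\|E_t\mathbf U\|\,\|E_t\mathbf X\|\,dt\le\frac{Ch}r\,\|\mathbf X-P_{12r}^{\mathbf X}\mathbf X\|\le CN^2h.$$
Finally, $P_t^{\mathbf X}\mathbf X-P_t^{\mathbf Y}\mathbf Y=D_t\mathbf X+P_t^{\mathbf Y}(\mathbf X-\mathbf Y)$, and the last term has norm at most $h$. ∎

### A.3 Proof of Theorem 3.2

The triangle inequality gives
$$|r_Q(X)-r_Q(Y)|\le\delta(X,Y)\le r_Q(X)+r_Q(Y),\qquad|r_Q(X)-r_{Q'}(X)|\le W_1(Q,Q').\tag{11}$$

**First assertion.** If $\mathbf X$ is optimally aligned with a reference $\mathbf Z$, then $\|\mathbf X-\mathbf Z\|\le3r_Q(X)$. Lemma A.1 then gives
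$$\|\Phi(\mathbf X,r_Q(X))-\mathbf Z\|\le CN^2r_Q(X),\tag{12}$$
so the integral (1) exists.

Consider a second reference $\mathbf Z'$ with aligned representations $\mathbf X'$. By equivariance, we may assume that $\mathbf Z'$ is optimally aligned with $\mathbf Z$. Then $\|\mathbf Z-\mathbf Z'\|\le4r_*$, and so $\|\mathbf X-\mathbf X'\|\le10r_Q(X)$. By Lemma A.1, the two integrands coincide. For the point mass at $X$, we have $r_Q(X)=0$ and $\Phi(\mathbf X,0)=\mathbf X$.

**Second assertion.** Use minimizers $Z$ of $r_Q$ and $Z'$ of $r_{Q'}$ as references, with $\mathbf Z'$ optimally aligned with $\mathbf Z$. Let $X$ and $Y$ be any graphs. Align $\mathbf X$ optimally with $\mathbf Z$ and $\mathbf Y$ optimally with $\mathbf Z'$. Put $r=r_Q(X)$ and $r'=r_{Q'}(Y)$. We claim that
$$\|\Phi(\mathbf X,r)-\Phi(\mathbf Y,r')\|\le CN^2\big(\delta(X,Y)+|r-r'|\big).\tag{13}$$
By (11), $\delta(X,Z)\le2r$ and $\delta(Y,Z')\le2r'$. Hence $\delta(Z,Z')\le2r+2r'+\delta(X,Y)$, and
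$$\|\mathbf X-\mathbf Y\|\le8r+\eta,\qquad\text{where }\ \eta=\delta(X,Y)+4|r-r'|.$$
If $r\le\eta$, then (13) follows from the last part of Lemma A.1. Otherwise choose $\mathbf X'\in X$ optimally aligned with $\mathbf Y$. Then $\|\mathbf X'-\mathbf X\|\le8r+2\eta\le10r$, so $\Phi(\mathbf X,r)=\Phi(\mathbf X',r)$. Applying the last part of the lemma to $\mathbf X'$ and $\mathbf Y$ proves (13).

By (11), $|r-r'|\le\delta(X,Y)+W_1(Q,Q')$. Integrate (13) over a coupling of $Q$ and $Q'$ and take the infimum.

**Third assertion.** Align with a minimizer of $r_Q$. The hypothesis makes $H_t(\mathbf X)$ trivial for $t\le11r_Q(X)$, so $\mathbf B=\mathbb E\mathbf X$.

Let $X$ and $Y$ be independent with law $Q$, and suppose for instance that $r_Q(X)\ge r_Q(Y)$. Then $\|\mathbf X-\mathbf Y\|\le4r_Q(X)$, whereas $\|g\mathbf X-\mathbf Y\|>7r_Q(X)$ for $g\ne\mathrm{id}$. Thus, almost surely, the identity is the only permutation that optimally aligns $\mathbf X$ with $\mathbf Y$.

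We finish with the variance identity, as in [17]. Take any graph $M$ with representation $\mathbf M$, and let $g_X\mathbf X$ be optimally aligned with $\mathbf M$. Then
$$F(M)=\|\mathbb Eg_X\mathbf X-\mathbf M\|^2+\tfrac12\mathbb E\|g_X\mathbf X-g_Y\mathbf Y\|^2\ge\tfrac12\mathbb E\|\mathbf X-\mathbf Y\|^2\ge F(\beta(Q)).$$
Equality forces $g_X$ to be almost surely a constant $g$, and $\mathbf M=g\mathbf B$. ∎

### A.4 Proof of Theorem 3.3

Fix a minimizer $Z$ of $r_Q$ and align all graphs with $\mathbf Z$. Put $\psi(X)=\Phi(\mathbf X,r_Q(X))$, so that $\mathbf B=\mathbb E\psi(X)$. For independent $X,Y$ with law $Q$,
$$\mathbb E\,r_Q(X)^2\le\mathbb E\,\delta^2(X,Y)\le4V_Q.$$
Define
$$\Delta_i=r_{Q_n}(X_i)-r_Q(X_i)=\frac1n\sum_{j=1}^n\big(\delta(X_i,X_j)-r_Q(X_i)\big).$$
Given $X_i$, the terms with $j\ne i$ are independent and centered, and the term with $j=i$ is constant. Every term has second moment at most $4V_Q$. Therefore
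$$\mathbb E\Delta_i^2\le4V_Q/n.\tag{14}$$

**First assertion.** Apply (13) with $Q'=Q_n$ and $X=Y=X_i$, and average over $i$. This gives
$$\delta\big(\beta(Q_n),\beta(Q)\big)\le\frac{CN^2}n\sum_i|\Delta_i|+\Big\|\frac1n\sum_i\psi(X_i)-\mathbf B\Big\|.$$
Both terms have second moment at most $CN^4V_Q/n$, the first by (14) and the second by (12).

**Second assertion.** The claim is trivial for a point mass, so assume $r_*>0$. Almost surely, $Q_n$ converges to $Q$ weakly and in first moment, and hence $W_1(Q_n,Q)\to0$. By (11), for all large $n$ the graph $Z$ is a reference for $Q_n$ and $r_{Q_n}\ge r_*/2$. For these $n$,
$$\mathbf B_n=\frac1n\sum_i\Phi\big(\mathbf X_i,r_Q(X_i)+\Delta_i\big)$$
represents $\beta(Q_n)$. Taylor's formula, Lemma A.1, and (14) give
$$\mathbf B_n=\frac1n\sum_i\psi(X_i)+\frac1{n^2}\sum_{i,j}h(X_i,X_j)+O_P(1/n),$$
where
$$h(X,Y)=\partial_r\Phi(\mathbf X,r_Q(X))\,\big(\delta(X,Y)-r_Q(X)\big).$$
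The kernel $h$ is square integrable, also on the diagonal, and has mean zero in $Y$ for fixed $X$. Let $h_1(Y)=\int h(X,Y)\,dQ(X)$. Then $h_1$ is centered, and $h(X,Y)-h_1(Y)$ has conditional mean zero given either argument. The off-diagonal part of its double average thus has second moment $O(n^{-2})$, and the diagonal part is $O_P(1/n)$. We conclude that
$$\mathbf B_n-\mathbf B=\frac1n\sum_i\big(\psi(X_i)-\mathbf B+h_1(X_i)\big)+O_P(1/n).$$
The Euclidean Central Limit Theorem gives a normal limit whose covariance is that of $\psi+h_1$.

Every matrix sufficiently close to $\mathbf B$ is optimally aligned with $\mathbf B$, because the orbit of $\mathbf B$ is finite. So $\mathbf B_n$ is an optimally aligned representation of $\beta(Q_n)$ with probability tending to one. Redefining it on the complementary event does not affect the limit. ∎

### A.5 A Short Loop of Graphs

All lower bounds use the following construction.

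**Lemma A.2.** *Let $N\ge10$. There are an integer $k\ge N^2/30$, a loop $\gamma:\mathbb R/\mathbb Z\to\mathcal G$, and a map $w$ from the ball $\mathcal B=\{Y:\delta(Y,\gamma(0))\le1/2\}$ to the complex unit circle such that:*

1. *$\delta(\gamma(t),\gamma(t'))\le2\pi|t-t'|/k$. In particular, the loop has diameter at most $\pi/k$.*
2. *$w(\gamma(t))=e^{2\pi\mathrm it}$ whenever $\gamma(t)\in\mathcal B$.*
3. *$|w(Y)-w(Y')|\le2k\,\delta(Y,Y')$ for $Y,Y'\in\mathcal B$.*

*Proof:* Put $p=\lfloor(N-2)/4\rfloor\ge2$, $q=p+1$, and $k=pq$. Then $2p+2q\le N$ and $k\ge N^2/30$. The construction uses only symmetric matrices and the first attribute coordinate.

Take nodes $a_i,b_i$ for $i\in\mathbb Z_p$ and $a'_j,b'_j$ for $j\in\mathbb Z_q$. Give these four kinds of nodes the attributes $10,20,30,40$, and give any remaining nodes distinct larger multiples of $10$. The edges $a_ib_i$ and $a_j'b_j'$ have weight $10$. The edges $b_ia_{i+1}$ and $b'_ja'_{j+1}$ have weight $20$. Call the resulting matrix $\mathbf A$. Its automorphisms are exactly the independent cyclic shifts of $i$ and $j$. Every other permutation moves $\mathbf A$ by at least $10$.

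For $z\in\mathbb C$, let $\mathbf E(z)$ have the entry
$$k^{-1/2}\operatorname{Re}\big(z\,e^{2\pi\mathrm i(i/p+j/q)}\big)$$
at $(a_i,a'_j)$ and $(a'_j,a_i)$, and zeros elsewhere. Since $p$ and $q$ are coprime, the phases run through all $k$-th roots of unity. Hence $\mathbf E$ is a real-linear isometry from $\mathbb C$ onto a plane orthogonal to $\mathbf A$. An automorphism of $\mathbf A$ acts on this plane by multiplying $z$ by a $k$-th root of unity, and every such root occurs.

Let $\gamma(t)$ be the graph represented by $\mathbf A+\mathbf E(e^{2\pi\mathrm it/k})$. Then $\gamma(t+1)=\gamma(t)$, and the first assertion holds.

For a matrix $\mathbf Y$, let $\mathbf E(z(\mathbf Y))$ be its orthogonal projection onto the plane. Call $\mathbf Y$ *close* if $\|\mathbf Y-\mathbf A\|\le3$. Two close representations of the same graph differ by a permutation that moves $\mathbf A$ by at most $6$, and thus by an automorphism of $\mathbf A$. Each $Y\in\mathcal B$ has a representation within $1/2$ of $\mathbf A+\mathbf E(1)$. This representation is close and has $|z|\ge1/2$. Consequently,
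$$w(Y)=\big(z(\mathbf Y)/|z(\mathbf Y)|\big)^k$$
has the same value for all close representations $\mathbf Y$ of $Y$. The second assertion follows.

For $Y,Y'\in\mathcal B$, take $\mathbf Y$ within $1/2$ of $\mathbf A+\mathbf E(1)$ and align $\mathbf Y'$ optimally with it. Both matrices are close. The map $z\mapsto z/|z|$ is $2$-Lipschitz on $\{|z|\ge1/2\}$, and the $k$-th power is $k$-Lipschitz on the unit circle. This proves the third assertion. ∎

For $\mathbf X=\mathbf A+\mathbf E(1)$ and $t=2\pi/k$, the group $H_t(\mathbf X)$ is the automorphism group of $\mathbf A$. Thus $P_t^{\mathbf X}\mathbf X=\mathbf A$ has distance $1=kt/(2\pi)$ from $\mathbf X$. This shows that Theorem 3.1 is sharp.

### A.6 Proof of Theorem 3.4

**Upper bounds.** By Theorem 3.2, $\beta(Q_n)$ is an order-invariant mean rule with $\Lambda\le CN^2$. Let $M$ be a Fréchet mean of the sample. For every graph $Z$,
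$$\sqrt{F_n(Z)}\le\sqrt{V_n}+\sqrt n\,\delta(Z,M).$$
Comparing $Q_n$ with the point mass at $M$ gives $\delta(\beta(Q_n),M)\le CN^2\sqrt{V_n/n}$. Hence the ASA mean has $K\le CN^4$. The continuous rule that returns $X_1$ has $K\le4n$, because $\delta(X_1,M)\le\sqrt{V_n}$.

**Lower bounds.** Suppose that a continuous mean rule $m$ maps all samples from the loop into $\mathcal B$. Then
$$(t_1,\dots,t_n)\mapsto w\big(m(\gamma(t_1),\dots,\gamma(t_n))\big)$$
is a continuous map from the $n$-torus to the circle. Let $\nu_i\in\mathbb Z$ be its winding number in the $i$-th variable. On the diagonal the map equals $e^{2\pi\mathrm it}$, so
$$\nu_1+\dots+\nu_n=1.\tag{15}$$
If $m$ is order-invariant, then all $\nu_i$ are equal, which is impossible for $n\ge2$.

If $\Lambda\le k/(2\pi)$, comparison with the constant sample at $\gamma(0)$ shows that all samples from the loop are mapped into $\mathcal B$. Hence order-invariant rules have $\Lambda>k/(2\pi)$.

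Next suppose that $m$ is continuous with $K\le(k/4\pi)^2$. A sample from the loop has $V_n\le n\pi^2/k^2$. Its image under $m$ is therefore within $\sqrt K\,\pi/k$ of some sample graph. Since $K\ge1$, the image is within $2\sqrt K\,\pi/k\le1/2$ of $\gamma(0)$. So (15) holds and $m$ cannot be order-invariant. This proves the second assertion.

For the third, continue with the same rule and choose $i$ with $\nu_i\ne0$. Keep all other graphs at $\gamma(0)$ and move $X_i$ around the loop. At some point, the output $M'$ has $w(M')=-1$. Lemma A.2 then gives $\delta(M',\gamma(0))\ge1/k$. For this sample, $F_n(M')\ge(n-1)/k^2$ and $V_n\le\pi^2/k^2$. Thus every continuous mean rule satisfies
$$K\ge\min\Big(\frac{n-1}{\pi^2},\ \frac{k^2}{16\pi^2}\Big).\qquad∎$$

### A.7 Proof of Theorem 3.6

**Upper bound.** Letting $\mu(Q)$ be any Fréchet mean and $T=X_1$ gives $\varepsilon=1$. Theorem 3.3 gives $\varepsilon=CN^4/n$.

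**Lower bound.** Suppose that (2) holds with
$$0<\varepsilon\le(60\pi)^{-2}\min(1,k^2/n).\tag{16}$$
We use Le Cam's two-point argument to show that $\mu$ is nearly continuous, and then apply the winding argument to a simplex of distributions.

For a finitely supported distribution $Q$, let $\sqrt Q$ be the unit vector of square roots of its probabilities. Call $Q$ and $Q'$ *neighbors* if $\|\sqrt Q-\sqrt{Q'}\|\le1/(2\sqrt n)$. The total variation distance between their $n$-fold products is then at most
$$\Big(2-2\big\langle\sqrt Q,\sqrt{Q'}\big\rangle^n\Big)^{1/2}\le\sqrt n\,\big\|\sqrt Q-\sqrt{Q'}\big\|\le\tfrac12 .$$
Suppose that both are supported in a set of diameter at most $D$, where $D>0$. By (2) and Markov's inequality, the event $\{\delta(T,\mu(Q))\le3\sqrt\varepsilon D\}$ has probability at least $8/9$ under $Q$. The corresponding event for $Q'$ has probability at least $8/9-1/2$ under $Q$. The two events intersect, so
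$$\delta(\mu(Q),\mu(Q'))\le6\sqrt\varepsilon\,D\qquad\text{for neighbors }Q,Q'.\tag{17}$$
The square roots of any two distributions on this set are joined by a great-circle arc of length at most $\pi/2$ in the nonnegative orthant. Dividing the arc into $\lceil\pi\sqrt n\rceil\le5\sqrt n$ equal pieces gives
$$\delta(\mu(Q),\mu(Q'))\le30\sqrt{\varepsilon n}\,D\qquad\text{for all such }Q,Q'.\tag{18}$$

Let $\mathcal S$ be the simplex of distributions on the graphs $\gamma(j/J)$, $0\le j<J$, where $J$ is large. Apply (18) with $D=\pi/k$ and with $Q'$ the point mass at $\gamma(0)$. By (16), $\mu$ maps $\mathcal S$ into $\mathcal B$. Thus $W=w\circ\mu$ is defined on $\mathcal S$. By (17) and Lemma A.2, neighbors satisfy
$$|W(Q)-W(Q')|\le12\pi\sqrt\varepsilon\le\tfrac14 .$$
Cover $\mathcal S$ by finitely many open sets, each consisting of neighbors of some $Q_\alpha$. Take a subordinate partition of unity $(\phi_\alpha)$ and put $\widetilde W=\sum_\alpha\phi_\alpha W(Q_\alpha)$. This function is continuous and satisfies $|\widetilde W-W|\le1/4$. In particular, it has no zeros.

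Consider the edge of $\mathcal S$ between the point masses at $\gamma(j/J)$ and $\gamma((j+1)/J)$. There (18) applies with $D=2\pi/(kJ)$, and gives
$$|W-e^{2\pi\mathrm ij/J}|\le120\pi\sqrt{\varepsilon n}/J.$$
Traverse these $J$ edges in order, using the time interval $[j/J,(j+1)/J]$ for the $j$-th edge. For sufficiently large $J$, the resulting closed path $Q(t)$ satisfies $|\widetilde W(Q(t))-e^{2\pi\mathrm it}|<1$. Hence $\widetilde W$ has winding number $1$ along this path. But $\mathcal S$ is convex and $\widetilde W$ has no zeros on it, so the winding number is $0$.

This contradiction excludes (16). Since $k\ge N^2/30$, the theorem follows. ∎
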